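# Tuning the Size Constraint in Backward Conformal Prediction: The Exact Price via a Multi-Order Ville Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward Conformal Prediction (BCP) caps the size of a prediction set and reports a miscoverage level. ST-BCP tightens this level by building the size rule into the score, so the rule must be specified before the calibration data are inspected. We ask what it costs to tune the rule afterwards. Consider rules that are a minimum of $d$ monotone one-parameter rules, such as entropy binning with $d$ free edges. We show that tuning inflates the post-hoc error of robust ST-BCP by a worst-case factor that converges to exactly $d\,\zeta(d+1)$. We find the corresponding constant for every nondecreasing function of the calibration miss count. We also give a corrected level that is valid at every sample size, with coverage gap $O(\sqrt{dr/n}+d/n)$ at anticipated miscoverage $r$. The main tool is a sharp extension of Ville's inequality: the largest product of independent e-variables over unions of prefixes of $d$ arbitrary orderings is dominated by Fisher's combination law.

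## 1 Introduction

A prediction set is useful only if its user has the resources to act on it. BCP (Gauthier et al., 2025) therefore fixes a size rule and derives the miscoverage level from it. Liu, Zeng and Wei (2026) observed that this level is loose. Their method, ST-BCP, replaces the score by a step function that jumps where the size constraint binds.

The improvement has a side effect. The e-variable of BCP does not involve the size rule, so the user may pick the rule after seeing the data. The e-variable of ST-BCP does involve it. A data-dependent rule is allowed only as a prespecified algorithm, which is re-evaluated for every calibration point and candidate label. Now suppose that a clinic inspects its calibration errors and moves the entropy cut-offs at which one, two or three diagnoses are listed. No algorithm exists that could be re-evaluated. How wrong can the reported level be, and how much must be added to repair it?

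In this work, we answer both questions. The difficulty is that different tuning parameters can affect the same observations, in different orders. We prove that such overlap never makes matters worse: the least favourable case consists of $d$ disjoint one-dimensional problems.

Our contributions are as follows:

1. We prove a sharp maximal inequality for e-variables multiplied along $d$ arbitrary orderings (Theorem 3.2).
2. We give a closed-form level that survives arbitrary tuning in finite samples. It satisfies the BCP coverage bound without a Taylor approximation (Theorem 3.3).
3. We determine the exact limiting price of tuning for every count-based level (Theorem 3.4). For robust ST-BCP it is $d\,\zeta(d+1)$. For the default ST-BCP transformation, one parameter can cost the maximal factor $n+1$ (Proposition 3.6).

## 2 Preliminaries

Let $Z_i=(X_i,Y_i)$, $i\le n+1$, be i.i.d. from $P$, with a finite label space $\mathcal Y$. The first $n$ points form the calibration set $D$, and the score $S$ is fixed. We write $\preceq$ for stochastic domination and $G_d$ for a sum of $d$ independent standard exponential variables.

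**Size Rules.** Given $\mathcal T:\mathcal X\to\{1,\dots,|\mathcal Y|\}$, let $w(x)$ be the $(\mathcal T(x)+1)$-th smallest value of $S(x,\cdot)$, with $w(x)=\infty$ if $\mathcal T(x)=|\mathcal Y|$. The prediction set and the *miss set* are
$$C(x)=\{y:S(x,y)<w(x)\},\qquad A=\{(x,y):S(x,y)\ge w(x)\}.$$

**ST-BCP.** With the transformed score $c(x)\,\mathbb I(S\ge w(x))$, ST-BCP reports
$$\tilde\alpha=\frac1{n+1}\left(1+\frac{\sum_{i\le n}c(X_i)\,\mathbb I(Z_i\in A)}{c(X_{n+1})}\right).\tag{1}$$
The default transformation $\mathbb I_w$ of Liu et al. has $c=w$. Their robust transformation $\mathbb I_{ro}$ has $c\equiv1$ and reports $(K+1)/(n+1)$, where $K$ is the number of calibration misses.

**Post-hoc Validity.** The *post-hoc ratio* of a reported level $\alpha$ is
$$\rho=\mathbb E\left[\frac{\mathbb I(Y_{n+1}\notin C(X_{n+1}))}{\alpha}\right].$$
Levels are not truncated at one. The exact guarantee behind BCP is $\rho\le1$, which (1) satisfies for a fixed rule. The further bound $\mathbb P(Y_{n+1}\notin C(X_{n+1}))\le\mathbb E\alpha$ is usually obtained from it by a Taylor approximation.

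**Why One E-Variable Is Not Enough.** Take trivial features and two nested rules with miscoverage $r_1>r_2>0$. Suppose that both levels $\alpha_1,\alpha_2$ come from one e-variable, as in BCP. That variable is at least $1/\alpha_1$ on $A_1\setminus A_2$ and at least $1/\alpha_2$ on $A_2$. Jensen's inequality gives $(r_1-r_2)/\mathbb E\alpha_1+r_2/\mathbb E\alpha_2\le1$, and hence $\max_j\mathbb E\alpha_j/r_j\ge2-r_2/r_1$ for every $n$. A vanishing gap under tuning therefore needs a different argument.

## 3 Method

### 3.1 The General Formulation of Tuned ST-BCP

**Tunable Rules.** We first describe what the user may change.

**Definition 3.1.** A *$d$-knob family* consists of the rules
$$\mathcal T_u(x)=\min_{j\le d}\mathcal T^j_{u_j}(x),$$
where each $u_j$ ranges over a countable subset of $\mathbb R$ and each one-parameter family $\mathcal T^j_v$ is monotone in $v$. A *tuner* is any measurable choice $\hat u$ based on $D$ and independent randomness.

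Countability only ensures measurability. The miss set of $\mathcal T_u$ is
$$A_u=A^1_{u_1}\cup\dots\cup A^d_{u_d},\qquad\text{with each family }(A^j_v)_v\text{ nested}.\tag{2}$$
Our upper bounds use nothing beyond (2). The following cases are covered:

- A constant size has one knob.
- The softmax-entropy rule of Liu et al., with its bin edges set free, is $\mathcal T_{\min}+\sum_{j\le d}\mathbb I(EN(x)\ge u_j)$, where $u_1\le\dots\le u_d$. It has $d=\mathcal T_{\max}-\mathcal T_{\min}$ knobs. To see this, let $\mathcal T^j_v(x)$ equal $\mathcal T_{\min}+j-1$ if $EN(x)<v$, and $\mathcal T_{\max}$ otherwise.
- Caps based on $d$ different difficulty measures satisfy (2), as do intersections of sublevel sets of $d$ different scores. Here the nested families overlap in an unknown way.

**A Maximal Inequality.** The following result handles the overlap.

**Theorem 3.2 (Multi-order Ville inequality).** *Let $(L_e)_{e\in I}$ be finitely many nonnegative random variables with $\mathbb E[L_e\mid L_f,\ f\ne e]\le1$; for example, independent e-variables. Fix $d$ lists, each consisting of distinct elements of $I$. Then*
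$$\max_{B_1,\dots,B_d}\ \prod_{e\in B_1\cup\dots\cup B_d}L_e\ \preceq\ e^{G_d},$$
*where $B_j$ ranges over the prefixes of list $j$, including the empty one.*

The proof is in Appendix A. For disjoint lists of independent variables, this is Ville's inequality combined with Fisher's method. Equality is approached by long disjoint lists of independent mean-one variables with values in $\{0,e^\eta\}$, as $\eta\to0$. The theorem says that the same bound holds when the lists share elements in any order.

**The Corrected Level.** Before seeing $D$, fix a pseudo-count $a\ge1$ and a step height $c:\mathcal X\to(0,1]$. Put
$$R(u)=\mathbb E[c(X)\mathbb I(Z\in A_u)],\qquad K(u)=\sum_{i\le n}c(X_i)\mathbb I(Z_i\in A_u).$$
Let $\varphi(g)=g/(1-e^{-g})$, and define
$$\kappa(d,a)=\mathbb E\varphi(G_d/a)=d\,a^d\sum_{j\ge0}(a+j)^{-d-1},\qquad
\kappa_n=\kappa(d,a)\left(1+\Big(1+\frac da\Big)\sqrt{\frac2{\pi n}}\right).$$
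In particular, $\kappa(d,1)=d\,\zeta(d+1)$.

> **Algorithm 1 (Tuned ST-BCP).**
> 1. Fix the $d$-knob family, $a$ and $c$.
> 2. Inspect $D$ and choose $\hat u$ by any means.
> 3. Output the prediction set of $\mathcal T_{\hat u}$ and the level $\displaystyle\hat\alpha=\kappa_n\,\frac{K(\hat u)+a}{n\,c(X_{n+1})}$.

**Theorem 3.3.** *Let $Q=\sup_u nR(u)/(K(u)+a)$. The following hold for every $n$, distribution, $d$-knob family and tuner.*

1. *For all $g>0$, $\ \mathbb P(Q>\varphi(g))\le2\,\mathbb P(G_d>ag)$.*
2. *$\mathbb EQ\le\kappa_n$. Consequently, Algorithm 1 has $\rho\le1$.*
3. *Let $c\equiv1$, and let $r$ be the miscoverage probability of the tuned set. Then $r\le\mathbb E\hat\alpha$. If $r\le r_0\le1$ and $a=d+\sqrt{dnr_0}$, then*
$$0\le\mathbb E\hat\alpha-r\le30\left(\sqrt{dr_0/n}+d/n\right).$$

The proof is in Appendix B. It needs no stability of the tuner and no leave-one-out computation. A wrong guess $r_0$ affects tightness but not validity.

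### 3.2 Optimality of the Correction

**The Exact Price.** Let $c\equiv1$, and let $\ell:\mathbb N_0\to(0,\infty)$ be nondecreasing. Write $\Pi_n(d,\ell)$ for the supremum of the post-hoc ratio of the level $\ell(K(\hat u))/n$, over all distributions, scores, $d$-knob families and tuners. Let $\Gamma^j_1<\Gamma^j_2<\cdots$, for $j\le d$, be the arrival times of independent unit-rate Poisson processes. Set
$$\Lambda_d(\ell)=\sup_{k\in\mathbb N_0^d}\frac{\Gamma^1_{k_1+1}+\dots+\Gamma^d_{k_d+1}}{\ell(k_1+\dots+k_d)}.$$

**Theorem 3.4.** *For every $d$ and $\ell$, we have $\lim_{n\to\infty}\Pi_n(d,\ell)=\mathbb E\Lambda_d(\ell)\in(0,\infty]$. The limit is attained by entropy binning under one fixed distribution with $d+1$ labels.*

Thus a count-based level is asymptotically valid under tuning if and only if $\mathbb E\Lambda_d(\ell)\le1$.

**Corollary 3.5.**

1. *For $\ell(k)=k+a$, the variable $\Lambda_d(\ell)$ has the law of $\varphi(G_d/a)$. Hence the leading constant $\kappa(d,a)$ in Algorithm 1 cannot be reduced, and the worst-case ratio of tuned robust ST-BCP converges to $d\,\zeta(d+1)$.*
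2. *Let $d\ge2$ and $p=\lfloor d/2\rfloor$. If $\mathbb E\Lambda_d(\ell)\le1$, then $\ell(k)\ge k+d+\frac12\sqrt{pk}$ for every multiple $k$ of $p$. Conversely, for each $k$, some $\ell$ with $\mathbb E\Lambda_d(\ell)=1$ has $\ell(k)\le k+2d+2\sqrt{dk}$.*

Both results are proved in Appendix C.

**Limits of Tuning.** The price is bounded in $n$ because the step height is fixed, the knobs are combined by a minimum, and tuning precedes the test feature. None of these conditions can be dropped.

**Proposition 3.6.** *Suppose that the level (1) is reported for the selected rule.*

1. *With $\mathbb I_w$, cross-entropy scores and a tuned constant size, the supremum of $\rho$ over finite label spaces, models and distributions is $n+1$.*
2. *With $\mathbb I_{ro}$ and the maximum of two monotone rules, the supremum of $\rho$ is at least $\sum_{k\le n+1}1/k$.*
3. *The same lower bound holds with $\mathbb I_{ro}$ and one knob, if the knob may depend on $X_{n+1}$.*

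The proof is in Appendix D. Part 1 reverses the usual preference between the two transformations: under tuning, the height of the step must not move with the rule.

## 4 Numerical Examples

These numbers are evaluations of the formulas above. We ran no experiments.

| Number of knobs $d$ | 1 | 2 | 3 | 5 |
|---|---|---|---|---|
| $\kappa(d,1)=d\,\zeta(d+1)$ | 1.645 | 2.404 | 3.247 | 5.087 |
| $\kappa(d,10)$ | 1.052 | 1.105 | 1.160 | 1.275 |

**Entropy Binning.** Sizes in $\{1,2,3\}$ give $d=2$, so uncorrected tuning can cost a factor $2\zeta(3)$. Suppose that $n=10{,}000$ and the tuned rule misses 200 calibration points. Algorithm 1 with $c\equiv1$ and $a=14$ reports $2.32\%$.

**High-Probability Bounds.** In the same setting, Theorem 3.3(1) with $a=24$ gives a 95% upper bound of $2.51\%$. The relative VC bound of Portier (2026, Corollary 2), with shatter coefficient $(n+1)^2$, gives about $4.2\%$. That bound has the advantage of needing no choice of $a$.

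## 5 Related Work

BCP rests on the post-hoc validity of e-values (Koning, 2023; Gauthier et al., 2025). The step transformations and the entropy rule are from Liu et al. (2026). Sarkar and Kuchibhotla (2023) are closest in aim. They allow a data-dependent level for one score, using confidence bands for a univariate distribution function. Zeng et al. (2025) bound the additive coverage bias caused by tuning on the calibration set. Neither work computes a post-hoc ratio.

For general classes of sets, relative deviation inequalities carry the logarithm of a shatter coefficient (Portier, 2026). Localization can remove the resulting $\log n$, but does not give sharp constants (Zhivotovskiy and Hanneke, 2018). The exact scenario bound of Campi and Garatti (2008) concerns solutions with no empirical violations. Their 2011 extension to a prescribed number of violations pays a binomial factor. For families of the form (2), Theorem 3.4 gives the exact limiting worst case while treating all violation counts at once.

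The law in Corollary 3.5 for $d=1$, and hence the value $\pi^2/6$, follows from classical results on the Poisson process (Pyke, 1959). Our contribution is the extremal theorem for several overlapping families. Adler and Brown (1986) used Gaussian comparison to find a least favourable law for the bivariate Kolmogorov–Smirnov limit. Appendix C plays a similar role for Poisson counts in any dimension, with swaps adapted from the shifting technique of extremal set theory (Frankl, 1987). Appendix A tests an increment against a monotone function. This device comes from demimartingales (Newman and Wright, 1982), and Ming et al. (2026) applied it to e-values under the same conditional-mean assumption.

## 6 Conclusion

Tuning $d$ monotone knobs on the calibration set costs robust ST-BCP a limiting worst-case factor of $d\,\zeta(d+1)$. A pseudo-count and an explicit multiplier restore finite-sample validity while keeping the coverage gap small.

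**Limitations.** We assume i.i.d. data. Optimality is proved as $n\to\infty$ and among count-based levels, and we do not know whether the factor $1+O(n^{-1/2})$ in $\kappa_n$ is needed. The nearest-neighbour rule of Liu et al. is not covered, because its entropy is itself fitted to calibration labels. It is open whether Theorem 3.2 extends to every union-closed family of VC dimension $d$.

## A Proof of Theorem 3.2

Write $L(B)=\prod_{e\in B}L_e$. Let $\mathcal B$ be any nonempty family of subsets of $I$, and let $(e_1,\dots,e_m)$ be a list. Define
$$F_k=\max_{B\in\mathcal B}L(B\cup\{e_1,\dots,e_k\}),\qquad\bar F_k=\max_{0\le j\le k}F_j.$$
We claim that, for every $\lambda>0$,
$$\mathbb P(\bar F_m\ge\lambda)\le\mathbb E\min(1,F_0/\lambda).\tag{3}$$

Set $\Psi_k=\lambda\,\mathbb I(\bar F_k\ge\lambda)+F_k\,\mathbb I(\bar F_k<\lambda)$. Then $\Psi_0=\min(\lambda,F_0)$ and
$$\Psi_{k+1}-\Psi_k\le\mathbb I(\bar F_k<\lambda)\,(F_{k+1}-F_k).$$
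Let $e=e_{k+1}$, and condition on all variables except $L_e$. Separating the sets $B$ according to whether they contain $e$ gives constants $p,q\ge0$ with
$$F_k=\max(pL_e,q),\qquad F_{k+1}=\max(p,q)\,L_e.$$

If $p\ge q$, then $F_{k+1}\le F_k$. If $p<q$, then $F_{k+1}-F_k\le q(L_e-1)$. The indicator $\mathbb I(\bar F_k<\lambda)$ is a nonincreasing function $\phi(L_e)$, so
$$\phi(L_e)(L_e-1)\le\phi(1)(L_e-1).$$
The right side has nonpositive conditional mean. In both cases, the conditional mean of the bounded variable $\Psi_{k+1}-\Psi_k$ is nonpositive. Therefore $\lambda\,\mathbb P(\bar F_m\ge\lambda)\le\mathbb E\Psi_m\le\mathbb E\Psi_0$, which is (3).

Inequality (3) says that $\bar F_m\preceq F_0e^{\xi}$, where $\xi$ is an independent standard exponential variable. Start from $\mathcal B=\{\emptyset\}$ and add the $d$ lists one at a time. ∎

## B Proof of Theorem 3.3

**Step 1: The constant.** The function $\varphi(g)=g/2+(g/2)\coth(g/2)$ is increasing and convex, and $\varphi(g)\le1+g$. Let $V=G_d/a$ and $\kappa=\mathbb E\varphi(V)$. Expanding $\varphi(V)=\sum_{j\ge0}Ve^{-jV}$ gives the stated series for $\kappa$. Also,
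$$\varphi(d/a)\le\kappa\le1+d/a.\tag{4}$$
Direct differentiation gives $g\varphi'=(1+g)\varphi-\varphi^2$. Integration by parts gives $\mathbb E[V\varphi'(V)]=\mathbb E[(aV-d)\varphi(V)]$. Since $\varphi'\ge0$, it follows that $\mathbb E[V\varphi(V)]\ge d\kappa/a$. For $a\ge1$, these facts yield
$$\mathbb E\varphi(V)^2=(1+d)\kappa-(a-1)\,\mathbb E[V\varphi(V)]\le(1+d/a)\,\kappa.\tag{5}$$

**Step 2: A Poisson sample.** Extend $D$ by fresh i.i.d. points, and let $M\sim\mathrm{Poisson}(n)$ be independent. Let $K_M(u)$ be the weighted count computed from the first $M$ points. We show that, for $g>0$ and $\theta=1-e^{-g}$,
$$\sup_u\big[\theta nR(u)-gK_M(u)\big]^+\preceq G_d.\tag{6}$$

By monotone convergence, we may assume that each knob has finitely many values. The sets $A^j_v$ then generate a finite partition into atoms $e$. Each nested family consists of prefixes of some ordering of these atoms. The variables
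$$L_e=\exp\Big(\theta n\,\mathbb E[c(X)\mathbb I(Z\in e)]-g\sum_{i\le M}c(X_i)\mathbb I(Z_i\in e)\Big)$$
are independent. They have mean at most one, by the Poisson Laplace functional and the inequality $1-e^{-gc}\ge c\,\theta$ for $c\in[0,1]$. Theorem 3.2 now gives (6).

Let $Q_M=\sup_u nR(u)/(K_M(u)+a)$. The event $Q_M>\varphi(g)$ occurs exactly when the left side of (6) exceeds $ag$. Hence
$$Q_M\preceq\varphi(V).\tag{7}$$

**Step 3: A fixed sample size.** We use two comparisons.

First, the event $\{M\le n\}$ is independent of the data and has probability at least $1/2$, since a Poisson law with integer mean $n$ has median $n$ (Choi, 1994). On this event, $K_M\le K$. So the expectation of any nonnegative nonincreasing function of the counts is at most twice its Poisson value. With (5) and (7), this proves part 1 and gives
$$\mathbb EQ^2\le2(1+d/a)\kappa.\tag{8}$$

Second, let $\mathcal G$ be generated by the unordered calibration set. Put $\delta=\mathbb P(M=n)$, so that $\delta\le(2\pi n)^{-1/2}$ by Stirling's formula. Since $\mathbb E(M-n)^+=\mathbb E(n-M)^+=n\delta$,
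$$\mathbb E[K_M(u)\mid\mathcal G]=(1-\delta)K(u)+\delta nR(u).\tag{9}$$

**Step 4: Part 2.** By (9) and Jensen's inequality,
$$\mathbb E[Q_M\mid\mathcal G]\ge\sup_u\frac{nR(u)}{K(u)+a+\delta nR(u)}=\frac{Q}{1+\delta Q}\ge Q-\delta Q^2.$$
Together with (7) and (8), this gives $\mathbb EQ\le\kappa+2\delta(1+d/a)\kappa\le\kappa_n$. Integrating out the test point,
$$\rho=\mathbb E\frac{nR(\hat u)}{\kappa_n(K(\hat u)+a)}\le1.$$

**Step 5: Part 3.** Let $\epsilon=d/a$, $x=\varphi(\epsilon)$ and $k=\mathbb EK(\hat u)$. Note that $r=\mathbb ER(\hat u)$. Taking $g=\epsilon$ in (6) gives
$$\mathbb E\sup_u[nR(u)-xK_M(u)]^+\le xa.$$
The first comparison yields $nr\le xk+2xa\le2x(k+a)$. The second yields $nr\le x(k+a)+x\delta\,nr$. Substituting the former into the latter and using (4),
$$nr\le(x+2\delta x^2)(k+a)\le\kappa_n(k+a).$$
This is $r\le\mathbb E\hat\alpha$.

Now let $a=d+\sqrt{dnr_0}$, so that $\epsilon\le1$ and $\epsilon nr\le a$. Repeat Step 2 with
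$$L_e=\exp\big(\epsilon N_e-(e^\epsilon-1)nP(e)\big),$$
where $N_e$ counts the Poisson sample in $e$. Since $e^\epsilon-1\le\epsilon+\epsilon^2$, we obtain
$$\mathbb E\sup_u[K_M(u)-(1+\epsilon)nR(u)]\le d/\epsilon=a.$$
By (9), $(1-\delta)(k-nr)\le a+\epsilon nr\le2a$. As $\delta\le0.4$, it follows that $k+a\le nr+13a/3$.

Finally, (4) gives $\kappa_n\le1+\epsilon+3.2/\sqrt n\le5.2$. Both $\epsilon r$ and $r/\sqrt n$ are at most $a/n$. Therefore
$$\mathbb E\hat\alpha-r\le(\kappa_n-1)r+\frac{13a\kappa_n}{3n}\le\frac{30a}{n}.\qquad∎$$

## C Proof of Theorem 3.4 and Corollary 3.5

**Lemma C.1.** *Let $N$ be a Poisson process with finite intensity measure $\mu$, and let the sets $A_u$ satisfy (2). Then*
$$\sup_u\frac{\mu(A_u)}{\ell(N(A_u))}\preceq\Lambda_d(\ell).$$

*Proof.* **Discretization.** As in Appendix B, reduce to finitely many atoms arranged in $d$ lists. Fix $\eta>0$. Split the count of each atom $e$ into $\lfloor\mu(e)/\eta\rfloor$ independent $\mathrm{Poisson}(\eta)$ counts, called cells, and discard the remainder. This can only lower the counts. It lowers each mass by at most $\eta$ times the number of atoms. Since $\ell\ge\ell(0)>0$, we may let $\eta\to0$ at the end.

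It therefore suffices to treat a finite set $I$ of cells with i.i.d. $\mathrm{Poisson}(\eta)$ counts $N_e$, arranged in $d$ lists. Let $\mathcal F$ be the family of all unions of prefixes. Fix $x>0$. Say that a set $B$ *crosses* if $\eta|B|>x\,\ell(N(B))$, and that a family crosses if one of its members does.

**One swap.** Suppose that $e$ immediately precedes $f$ in one list, and that $f$ occurs in no other list. Swap them, and call the resulting family $\mathcal F'$. We claim that
$$\mathbb P(\mathcal F\text{ crosses})\le\mathbb P(\mathcal F'\text{ crosses}).\tag{10}$$
Only the prefix ending at $e$ has changed. This has three consequences:

- No member of $\mathcal F$ contains $f$ without $e$.
- Every member containing both or neither belongs to $\mathcal F'$.
- If a member $B$ contains only $e$, then $B$ or $(B\setminus\{e\})\cup\{f\}$ belongs to $\mathcal F'$.

Condition on all counts except $N_e$ and $N_f$. Let $\mathcal E$ be the event that a member of $\mathcal F$ containing both or neither crosses. It is symmetric in $(N_e,N_f)$. For members containing only $e$, the crossing events have the form $\{N_e<t\}$. They are nested, so their union is the crossing event $\{N_e<t^*\}$ of a single member. (If there is no such member, take $t^*=0$.) The conditional probability that $\mathcal F$ crosses is thus
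$$\mathbb P(\mathcal E\cup\{N_e<t^*\})=\mathbb P(\mathcal E\cup\{N_f<t^*\}).$$
At least one of these two events implies that $\mathcal F'$ crosses. This proves (10).

**Separating the lists.** Append $m$ fresh cells to each list, using different cells for different lists. This only enlarges the family. Move the fresh cells to the front of their lists by repeated use of (10).

Realize the fresh counts of list $j$ as increments of the Poisson process $N_j$ with arrival times $\Gamma^j$. Consider a union of prefixes that uses fresh mass $t_j$ from list $j$, and put $t=\sum_jt_j$. There are two cases.

- The set contains only fresh cells. If it crosses, then $\Lambda_d(\ell)>x$, because $t_j<\Gamma^j_{N_j(t_j)+1}$.
- The set contains an original cell. Then $t\ge m\eta$, its mass is at most $t+\eta|I|$, and its count is at least $\sum_jN_j(t_j)$.

By the strong law, almost surely $\sum_jN_j(t_j)=t+o(t)$ as $t\to\infty$, uniformly in $(t_1,\dots,t_d)$. Let $\gamma=\liminf_k\ell(k)/k$. If $x\gamma>1$, the probability of a crossing of the second kind tends to zero as $m\to\infty$. If $x\gamma<1$, then $\Lambda_d(\ell)>x$ almost surely.

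Hence $\mathbb P(\mathcal F\text{ crosses})\le\mathbb P(\Lambda_d(\ell)>x)$ for all but at most one $x$. Both sides are right-continuous in $x$, so the inequality holds for every $x$. ∎

**Proof of Theorem 3.4.** The family is countable, so the supremum of $\rho$ over tuners equals
$$\mathbb E\sup_u\frac{nP(A_u)}{\ell(K(u))}.$$

For the upper bound, let $M$ be Poisson with mean $\lambda=n-n^{2/3}$. Apply Lemma C.1 with $\mu=\lambda P$, and restrict to $\{M\le n\}$. This gives
$$\Pi_n(d,\ell)\le\frac{n}{\lambda\,\mathbb P(M\le n)}\,\mathbb E\Lambda_d(\ell).$$
The prefactor tends to one.

For the lower bound, let $X$ be uniform on $[0,d)$, and let $Y=j+1$ when $X\in[j-1,j)$. Use the cross-entropy score of the model $\pi_y(x)\propto e^{-y/(1+x)}$, for $y=1,\dots,d+1$. Label $y$ has rank $y$, and the entropy $EN(x)$ is strictly increasing.

Take $\mathcal T_{\min}=1$ and bin edges $u_j=EN(j-1+v_j)$, with rational $v_j\in[0,1]$. A point is then missed exactly when
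$$X\in\bigcup_{j\le d}[j-1,\ j-1+v_j).$$
The tuner can place edge $j$ just before the $(k_j+1)$-th calibration point of block $j$. The corresponding probabilities, multiplied by $n$, converge jointly in law to the variables $\Gamma^j_{k_j+1}$. Apply Fatou's lemma to the maximum over a finite set of vectors $k$, and then let this set increase to $\mathbb N_0^d$. We obtain $\liminf_n\Pi_n(d,\ell)\ge\mathbb E\Lambda_d(\ell)$. ∎

**Proof of Corollary 3.5.** For part 1, fix $g>0$ and put $\theta=1-e^{-g}$. The process $\exp(\theta t-gN_j(t))$ is a martingale that starts at one, has no upward jumps, and tends to zero. By optional stopping, the logarithm of its supremum is standard exponential. This logarithm equals
$$W_j=\sup_{k\ge0}\big(\theta\,\Gamma^j_{k+1}-gk\big).$$
For $\ell(k)=k+a$, the event $\Lambda_d(\ell)>\varphi(g)$ is the event $\sum_jW_j>ag$. It has probability $\mathbb P(G_d>ag)$. Since $\varphi$ maps $(0,\infty)$ onto $(1,\infty)$, this identifies the law. The level of robust ST-BCP is $n/(n+1)$ times the level with $a=1$.

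For part 2, write $k=pm$ and group $2p$ of the processes into pairs. In each pair, assign the count $m$ to the process with the larger value of $\Gamma^j_{m+1}-\Gamma^j_1$. Assign zero to all other processes. For independent copies $G_m,G_m'$,
$$\mathbb E\max(G_m,G'_m)=m+m\binom{2m}{m}4^{-m}\ge m+\tfrac12\sqrt m.$$
Thus $\ell(k)\,\mathbb E\Lambda_d(\ell)\ge d+k+\frac12\sqrt{pk}$. For the converse, take $\ell(j)=\kappa(d,a)(j+a)$ with $a=d+\sqrt{dk}$, and apply (4). ∎

## D Proof of Proposition 3.6

**Part 1.** Since $\tilde\alpha\ge1/(n+1)$, we always have $\rho\le n+1$.

Let $X$ be uniform on $\{1,\dots,m\}$, and enumerate the subsets of this set as $B_1,\dots,B_J$. Take $J+2$ labels, with $Y=J+2$ always. For $b\ge2$, set
$$S(x,t+1)=b^{\,2t+\mathbb I(x\in B_t)}\quad(1\le t\le J),\qquad S(x,J+2)=b^{\,2J+2}.$$
Choose $S(x,1)$ so that $\sum_ye^{-S(x,y)}=1$. These are cross-entropy scores, and they increase in $y$. Size $t\le J$ always misses and has $w(x)=S(x,t+1)$.

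The tuner picks the size $t$ for which $B_t$ is the set of features absent from $D$. With probability at least $1-n/m$, we have $X_{n+1}\in B_t$, and then (1) equals $(1+n/b)/(n+1)$. Let $m,b\to\infty$.

**Part 2.** Let $X$ be uniform on $[0,1]$, with two labels, and let the true label always have rank two. The maximum of the rules $1+\mathbb I(x\le u_1)$ and $1+\mathbb I(x\ge u_2)$ misses exactly on $(u_1,u_2)$. Let this interval approach the largest spacing of the calibration features from inside. Then $K=0$, and the expected largest spacing is $(n+1)^{-1}\sum_{k\le n+1}1/k$.

**Part 3.** In the same model, use the rule $1+\mathbb I(x\le u)$. Choose $u$ between $X_{n+1}$ and the nearest calibration feature to its left, or zero if there is none. The test point is always missed, and $K$ is uniform on $\{0,\dots,n\}$. Hence $\rho=\sum_{k\le n+1}1/k$. ∎
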